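\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Short Proof of the Local Convexity of\\ Quadratic Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Xia's local convexity theorem for quadratic transformations by
minimizing one explicit function and setting its gradient to zero. Variants of
the argument give Polyak's convexity principle in Hilbert spaces and Dymarsky's
radius of convexity.
\end{abstract}

\section{Introduction}

Consider the map $f=(f_1,\ldots,f_m):\R^n\to\R^m$ with components
\[
f_i(x)=\frac12x^TA_ix+a_i^Tx,\quad i=1,\ldots,m,
\]
where the matrices $A_i$ are not all zero. We ask for which centers $a\in\R^n$
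and radii $\epsilon\ge0$ the set
\[
F_m(\epsilon,a)=\{f(x):\ \|x-a\|\le\epsilon\}
\]
is convex.

The subject goes back to 1941, when Dines \cite{Di} showed that a pair of
quadratic forms maps $\R^n$ onto a convex set. In 1961, Brickman \cite{Br}
obtained the same conclusion for the unit sphere when $n\ge3$. In 2001, Polyak
\cite{P01} found that the number of components does not matter locally: a map
between Hilbert spaces with Lipschitz derivative sends small balls around a
regular point to convex sets. In 2014, Xia derived from Polyak's result the
following explicit estimate.

\begin{theorem}[{\cite[Theorems 2 and 3]{Xia}}]\label{thm:1}
Put $A=[a_1\ \ldots\ a_m]$ and
\[
\nu=\sqrt{\lambda_{\min}(A^TA)},\quad
L=\sqrt{\sum_{i=1}^m\|A_i\|^2},\quad
L_{\rm new}=\sqrt{\lambda_{\max}\Big(\sum_{i=1}^mA_i^TA_i\Big)}.
\]
Then $L_{\rm new}\le L$, and $F_m(\epsilon,0)$ is convex for
$\epsilon<\epsilon^*_{\rm new}:=\nu/(2L_{\rm new})$. More generally,
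$F_m(\epsilon,a)$ is convex whenever $\|a\|<2(\epsilon^*_{\rm new}-\epsilon)$.
\end{theorem}

Xia estimates the constants and takes the convexity itself from \cite{P01}. The
argument there places a small ball around the midpoint of $x$ and $y$, inside
the given ball. It then solves $f(z)=(f(x)+f(y))/2$ in the small ball by a
quantitative solvability theorem, which rests on a Newton-type iteration. One
must finally pass from midpoints to whole segments. Uderzo \cite{U13,U17}
followed this plan in Banach spaces, with the Lyusternik--Graves theorem as the
solvability result. For quadratic maps, Dymarsky \cite{Dy} gave a proof without
Newton's method and improved the radius. He studies the supporting hyperplanes
of the image and excludes holes by a homological argument. Later, Ledyaev
\cite{Le} gave convexity criteria in terms of tangent and proximal normal cones,
and Ivanov \cite{Iv} treated images of strongly convex sets under covering maps
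(we describe these two papers from their abstracts).

Here we obtain the required preimage directly. If $w$ lies on a segment joining
two points of $F_m(\epsilon,a)$, then every minimizer over $\R^n$ of
\[
\|f(z)-w\|+\frac{L_{\rm new}}2\|z-a\|^2
\]
lies in the ball and satisfies $f(z)=w$. Only two facts from analysis are
needed: a continuous coercive function has a minimizer, and the gradient
vanishes there if it exists. No solvability theorem, iteration, separation or
homology is used. All centers and all points of the segment are handled at once,
and the strict inequalities in Theorem~\ref{thm:1} may be replaced by weak ones.

Section~2 contains the whole proof. Section~3, on which the proof does not
depend, adapts it to the theorems of Polyak and Dymarsky and gives an example.
Section~4 concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix, $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of a
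symmetric matrix, and $I$ for the identity. For $d\in\R^n$ and $u\in\R^m$, let
\[
Q(d)=(d^TA_1d,\ldots,d^TA_md)^T,\qquad
M(u)=\frac12\sum_{i=1}^mu_i(A_i+A_i^T).
\]
Thus $d^TM(u)d=u^TQ(d)$, and the gradient of $u^Tf$ at $z$ is $Au+M(u)z$.

\section{Main Results}

We prove a slightly stronger statement and then read off Theorem~\ref{thm:1}.

\begin{theorem}\label{thm:2}
Let $K>0$ satisfy
\begin{equation}\label{K}
\|Q(d)\|\le K\|d\|^2\quad\text{for all }d\in\R^n.
\end{equation}
If $K(\|a\|+2\epsilon)\le\nu$, then $F_m(\epsilon,a)$ is convex.
\end{theorem}

\begin{proof}
Let $\|x-a\|\le\epsilon$, $\|y-a\|\le\epsilon$ and $0\le t\le1$. Put
$c=tx+(1-t)y$, $w=tf(x)+(1-t)f(y)$ and
\[
\Phi(z)=\|f(z)-w\|+\frac K2\|z-a\|^2,\quad z\in\R^n.
\]
Expanding the quadratics gives
\begin{align}
w-f(c)&=\tfrac12t(1-t)\,Q(x-y),\label{id1}\\
\|c-a\|^2&=t\|x-a\|^2+(1-t)\|y-a\|^2-t(1-t)\|x-y\|^2.\label{id2}
\end{align}
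When we bound \eqref{id1} by \eqref{K} and add $K/2$ times \eqref{id2}, the
terms in $\|x-y\|^2$ cancel, and we get $\Phi(c)\le K\epsilon^2/2$. Since $\Phi$
is continuous and coercive, it has a global minimizer $z$, and
\begin{equation}\label{key}
\|f(z)-w\|+\frac K2\|z-a\|^2\le\Phi(c)\le\frac K2\epsilon^2.
\end{equation}
In particular $\|z-a\|\le\epsilon$, so it suffices to show that $f(z)=w$.

Suppose not. Then $\|z-a\|<\epsilon$ by \eqref{key}, and $\Phi$ is
differentiable at $z$. With the unit vector $u=(f(z)-w)/\|f(z)-w\|$, we have
\[
0=\nabla\Phi(z)=Au+M(u)z+K(z-a).
\]
The matrix $M(u)$ is symmetric and $|d^TM(u)d|=|u^TQ(d)|\le K\|d\|^2$ for all
$d$, so $\|M(u)\|\le K$. Hence
\[
\nu\le\|Au\|\le K\|z\|+K\|z-a\|<K(\|a\|+2\epsilon)\le\nu,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For a unit vector $d$, the Cauchy--Schwarz inequality gives
\[
\|Q(d)\|^2\le\sum_{i=1}^m\|A_id\|^2\le L^2.
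\]
The middle term equals $d^T(\sum_iA_i^TA_i)d$, whose maximum over unit vectors
is $L_{\rm new}^2$. So $L_{\rm new}\le L$, and $K=L_{\rm new}$ satisfies
\eqref{K}. The condition $\|a\|<2(\epsilon^*_{\rm new}-\epsilon)$, which for
$a=0$ is $\epsilon<\epsilon^*_{\rm new}$, says that $K(\|a\|+2\epsilon)<\nu$.
Now apply Theorem~\ref{thm:2}.
\end{proof}

\begin{remark}
Xia \cite[Section 3]{Xia} notes that $L_{\rm new}$ can be lowered to
$L_f=\max_{\|d\|=1}\|[A_1d\ \ldots\ A_md]\|$. Theorem~\ref{thm:2} covers this
constant and all its upper bounds, since $Q(d)=[A_1d\ \ldots\ A_md]^Td$. The
idea of expressing the constant through $Q$ is Dymarsky's
\cite[Lemma 2]{Dy}.
\end{remark}

\begin{remark}
Weighing the nonlinearity \eqref{id1} against the roundness \eqref{id2} of the
ball is Polyak's idea \cite{P01}. Solving an equation by minimizing its residual
is a classical way to prove inverse function theorems \cite{Sp,E11}, and Uderzo
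\cite{U14} uses it to obtain metric regularity on the way to convexity. The
unsquared residual is an exact penalty, as in Zangwill \cite{Za}. What we have
not seen elsewhere is the combination of this residual with the term
$\frac K2\|z-a\|^2$, centered at $a$ rather than at $c$. It makes \eqref{key}
keep the minimizer in the ball, so that the distance from $c$ to a solution
never has to be estimated.
\end{remark}

\section{Discussion}

The argument is not tied to quadratic maps, nor to the radius $\nu/(2K)$. To
show this we use two standard lemmas. The first replaces the existence of a
minimizer, and the second replaces the vanishing of the gradient.

\begin{lemma}[Ekeland \cite{E74}]\label{lem:1}
Let $\Phi$ be a continuous real function, bounded below, on a closed subset $B$
of a Banach space. For any $c\in B$ and $\delta>0$, there is $z\in B$ such that
$\Phi(z)\le\Phi(c)$ and $\Phi(v)\ge\Phi(z)-\delta\|v-z\|$ for all $v\in B$.
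\end{lemma}

\begin{lemma}[Danskin \cite{Da}]\label{lem:2}
Let $U\subset\R^m$ be nonempty and compact, and let $\ell:\R^m\times\R^n\to\R$
be continuously differentiable. If $z$ minimizes $\max_{u\in U}\ell(u,\cdot)$
over $\R^n$, then $0$ lies in the convex hull of
\[
\{\nabla_z\ell(u,z):\ u\text{ maximizes }\ell(\cdot,z)\text{ over }U\}.
\]
\end{lemma}

Lemma~\ref{lem:1} gives the general principle on which \cite{Xia} relies.

\begin{theorem}[Polyak \cite{P01}]\label{thm:3}
Let $X$ and $Y$ be real Hilbert spaces, let $B=\{x\in X:\|x-a\|\le\epsilon\}$,
and let $g$ be a Fr\'echet differentiable map from a neighborhood of $B$ to $Y$.
Suppose that $K,\sigma>0$ satisfy
\[
\|g'(x)-g'(y)\|\le K\|x-y\|\quad(x,y\in B),\qquad
\|g'(a)^*u\|\ge\sigma\|u\|\quad(u\in Y).
\]
If $\epsilon<\sigma/(2K)$, then $g(B)$ is convex.
\end{theorem}

\begin{proof}
Define $c$, $w$ and $\Phi$ as in Section~2, with $g$ in place of $f$ and with
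$\Phi$ restricted to $B$. Taylor's formula gives
$\|g(v)-g(c)-g'(c)(v-c)\|\le\frac K2\|v-c\|^2$ for $v\in B$. Averaging over
$v=x,y$ with weights $t,1-t$ removes the linear term and yields
\[
\|w-g(c)\|\le\frac K2t(1-t)\|x-y\|^2.
\]
By \eqref{id2}, we again have $\Phi(c)\le K\epsilon^2/2$. Take $z\in B$ from
Lemma~\ref{lem:1} with $\delta=\sigma-2K\epsilon$. If $g(z)\ne w$, then
$\|z-a\|<\epsilon$ and $\Phi$ is differentiable at $z$, so
$\|\nabla\Phi(z)\|\le\delta$. Here $\nabla\Phi(z)=g'(z)^*u+K(z-a)$ with
$u=(g(z)-w)/\|g(z)-w\|$. Therefore
\[
\sigma\le\|g'(a)^*u\|\le\|g'(z)^*u\|+K\|z-a\|\le\delta+2K\|z-a\|<\sigma,
\]
which is impossible. Hence $w=g(z)\in g(B)$.
\end{proof}

We return to the quadratic map $f$. The penalty in Section~2 weighs all
directions of $\R^m$ equally. Lemma~\ref{lem:2} lets us adapt the weight to the
direction, through the function
\[
\mu(u)=\max\{0,-\lambda_{\min}(M(u))\}=\max_{\|d\|\le1}\big(-u^TQ(d)\big),
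\]
which is nonnegative, convex and positively homogeneous. This gives the
following part of \cite[Proposition 1]{Dy}. We do not reprove its other
assertions, such as strong convexity and smoothness of the image.

\begin{theorem}[Dymarsky \cite{Dy}]\label{thm:4}
The set $F_m(\epsilon,0)$ is convex if
\begin{equation}\label{dym}
\epsilon<\lim_{\eta\to0^+}\ \min_{\|e\|=1}
\big\|\big(M(e)+(\mu(e)+\eta)I\big)^{-1}Ae\big\|.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eta>0$ for which the minimum in \eqref{dym} exceeds $\epsilon$. Take
$x,y,t,c,w$ as in Section~2 with $a=0$, and put
\[
U=\{u:\ \mu(u)+\eta\|u\|\le1\},\qquad
\ell(u,z)=u^T(f(z)-w)+\frac12\|z\|^2.
\]
The set $U$ is compact and convex and contains $0$. For $u\in U$, the Hessian
$M(u)+I$ of $\ell(u,\cdot)$ is positive semidefinite, so
\[
\ell(u,c)\le t\ell(u,x)+(1-t)\ell(u,y)\le\frac12\epsilon^2.
\]
The continuous function $\max_{u\in U}\ell(u,\cdot)$ is at least
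$\frac12\|\cdot\|^2$. It therefore has a minimizer $z$, and $\|z\|\le\epsilon$.
Since $\ell$ is affine in $u$, the set of gradients in Lemma~\ref{lem:2} is
already convex. Thus some maximizer $u$ of $\ell(\cdot,z)$ over $U$ satisfies
\[
Au+M(u)z+z=0.
\]
If $f(z)\ne w$, then $u$ maximizes a nonzero linear function over $U$, which
forces $\mu(u)+\eta\|u\|=1$. Dividing the last display by $\|u\|$ and setting
$e=u/\|u\|$, we obtain $(M(e)+(\mu(e)+\eta)I)z=-Ae$. The choice of $\eta$ now
gives $\|z\|>\epsilon$, a contradiction. Hence $w=f(z)\in F_m(\epsilon,0)$.
\end{proof}

Theorem~\ref{thm:4} uses finer information about $f$ than the constants $K$ and
$\nu$. In terms of those constants and $\|a\|$ alone, the radius in
Theorem~\ref{thm:2} cannot be enlarged. Polyak \cite{P01} showed this for $a=0$,
and the next example includes shifted centers.

\begin{example}
Let $n=m=2$ and
\[
f_1(x)=x_1,\qquad f_2(x)=x_2+\frac12(x_1^2-x_2^2),
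\]
so that $\nu=L_{\rm new}=1$. Take $a=(0,s)^T$ with $0\le s<1$, and put
$r=(1-s)/2$. By Theorem~\ref{thm:2}, $F_2(\epsilon,a)$ is convex for
$\epsilon\le r$. On the other hand,
\[
f_2(a+p)=f_2(a)+r^2+\frac12\|p\|^2-(p_2-r)^2.
\]
If $\epsilon>r$, the maximum of this expression over $\|p\|\le\epsilon$ is
attained exactly at $p=(\pm\sqrt{\epsilon^2-r^2},\,r)^T$, and these two points
give different values of $f_1$. A line then meets $F_2(\epsilon,a)$ in exactly
two points, so the set is not convex.
\end{example}

\section{Conclusions}

Xia's theorem, including its extension to shifted centers, follows from one
unconstrained minimization. The value of $\Phi$ at $c$ confines the minimizer to
the ball, and the first-order condition forces the residual to vanish. Replacing
the minimizer by an approximate one gives Polyak's principle, and replacing the
Euclidean penalty by a direction-dependent one gives Dymarsky's radius.

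\end{document}
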